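\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tth}{{\tilde\theta}}

\title{The limits of compatible features for clipped policy optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A critic with one compatible feature per policy parameter, fitted by least squares, gives the exact gradient of the surrogate objective of trust region methods. Tomczak et al.\ \cite{tomczak} proved this and suggested that these features also remove a bias from Proximal Policy Optimization (PPO). We show that for the clipped objective of PPO they do not, and that they can cancel the protection given by clipping. With exact advantages and bounded occupancy ratios, an update with clipping range $\epsilon$ lowers the return by $O(\epsilon)$. We prove that on $N$ states any critic of size $m$, linear or not, whose squared error is at most that of the compatible critic can lose $\Omega(\min\{1,\epsilon N/m\})$, and that this rate is attained. We also find the exact number of linear features that least squares needs for an unbiased clipped gradient, and give a two-state problem in which the compatible critics reach the worst policy in one iteration for every $\epsilon$. The obstacle is the squared loss: under a different convex loss, the original features give the clipped gradient exactly.
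\end{abstract}

\section{Introduction}
Actor-critic methods update a policy using a learned approximation of its advantage function. The theory of compatible features \cite{sutton,konda} says that this approximation can be very small. For a policy with $d$ parameters, a least squares fit on $d$ suitable features leaves the policy gradient unchanged, however many states there are.

Tomczak et al.\ \cite{tomczak} extended this theory to the surrogate objective of \cite{kakade,trpo}, and attributed a bias in both TRPO \cite{trpo} and PPO \cite{ppo} to the absence of their features. Their theorems concern an objective that is linear in the advantage. The usual form of PPO uses a clipped objective, which is not linear in the advantage, and relies on the clipping to keep updates safe.

In this work we determine how far compatibility extends to the clipped objective. Least squares needs a feature for every state at which clipping affects the gradient (Theorem \ref{thm:count}). Our main result is that smaller critics also lose return: the optimal worst-case drop in one update is of order $\min\{1,\epsilon N/m\}$ (Theorems \ref{thm:lower} and \ref{thm:upper}). A least squares critic that includes the compatible features must therefore be within a constant factor of a table to be as safe as exact advantages. Changing the loss brings the size back to $d$ (Theorem \ref{thm:matching}).

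\section{Preliminaries}
Let $\langle \mathcal S,\mathcal A,P,R,\rho_0,\gamma\rangle$ be a discounted MDP with $N$ states. The action set is finite except in Section \ref{sec:example}. Policies $\pi_\theta$, $\theta\in\Theta\subseteq\mathbb R^d$, are positive and continuously differentiable in $\theta$. We write $J(\theta)$ for the expected discounted return and $\rho_\theta(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s)$ for the normalized occupancy, which we assume is positive.

The policy $\pi_\theta$ gathers the data and $\pi_\tth$ is being optimized. We write $A=Q^{\pi_\theta}-V^{\pi_\theta}$ for the advantage, $\E$ for expectation over $s\sim\rho_\theta$, $a\sim\pi_\theta(\cdot|s)$, and
\begin{equation}
r=\frac{\pi_\tth(a|s)}{\pi_\theta(a|s)},\qquad
\phi=\frac{\partial r}{\partial\tth}=r\,\frac{\partial\log\pi_\tth(a|s)}{\partial\tth}.
\end{equation}
A critic is a function $f(s,a)$ used in place of $A$. This corresponds to the baseline $c_0=V^{\pi_\theta}$ proposed in \cite{tomczak}. Up to constants, the surrogate objective and the clipped objective with range $\epsilon\in(0,1)$ are
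\begin{align}
L(\tth;f)&=\E[(r-1)f],\\
L^\epsilon(\tth;f)&=\E\big[\min\{rf,\operatorname{clip}(r,1-\epsilon,1+\epsilon)f\}-f\big]
=\E\min\{(r-1)f,\epsilon|f|\}.\label{eq:clip}
\end{align}
Both vanish at $\tth=\theta$. With $f$ held fixed, the gradient of $L$ is $\E[\phi f]$ and that of $L^\epsilon$ is
\begin{equation}
G(\tth;f)=\E[\phi\,\sigma(f)],\qquad
\sigma(y)=\begin{cases}\min\{y,0\}&\text{if } r>1+\epsilon,\\ y&\text{if } |r-1|\le\epsilon,\\ \max\{y,0\}&\text{if } r<1-\epsilon,\end{cases}
\end{equation}
where ties use the unclipped branch. We call a pair $(s,a)$ \emph{clipped} if $|r-1|>\epsilon$. We write $y_-=\max\{-y,0\}$.

\section{Related work}
We first recall the two compatible critics of \cite[Theorems 3 and 4]{tomczak}, in a common notation.

\begin{theorem}[\cite{tomczak}]\label{thm:source}
Let $\omega=1$ or $\omega=r$, let $f_w=w^\top\phi/\omega$, and let $w^*$ minimize $\E[\omega(A-f_w)^2]$. Then $\E[\phi f_{w^*}]=\E[\phi A]$.
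\end{theorem}

At $\tth=\theta$ both cases reduce to the result of \cite{sutton,konda}. Wang et al.\ \cite{wang} used that result to remove the critic's approximation error from finite-time bounds for actor-critic methods. Analyses of clipped PPO with a learned critic instead assume that the critic can represent the value function, or keep an approximation error term \cite{huang,su}. Li et al.\ \cite{li} note that value errors which are harmless for the policy gradient can change the active branch of the clipped objective. We know of no earlier lower bound on the size of a critic for this objective.

Clipping does not bound the ratios or the KL divergence \cite{truly,hsu}, so the improvement bound of \cite{trpo} does not apply to it directly. Huang et al.\ \cite{huang} observed that \eqref{eq:clip} is a hinge loss, which penalizes changes of the policy that disagree in sign with the advantage. Our benchmark is a quantitative form of their observation.

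\begin{theorem}\label{thm:hinge}
Let $C=\max_s\rho_\tth(s)/\rho_\theta(s)$ and $D(\tth;f)=\E[((r-1)f)_-]$. Then
\begin{equation}\label{eq:hinge}
J(\theta)-J(\tth)\le\frac{C}{1-\gamma}D(\tth;A),\qquad D(\tth;f)\le\epsilon\,\E|f|-L^\epsilon(\tth;f).
\end{equation}
In particular, $L^\epsilon(\tth;A)\ge0$ implies $J(\theta)-J(\tth)\le C\epsilon\,\E|A|/(1-\gamma)$.
\end{theorem}
\begin{proof}
The first inequality follows from the performance difference identity $(1-\gamma)(J(\tth)-J(\theta))=\E[(\rho_\tth/\rho_\theta)(r-1)A]$ of \cite{kakade}. The second follows from $\min\{y,\epsilon|f|\}\le\epsilon|f|-y_-$.
\end{proof}

Thus exact advantages give nearly monotonic improvement for any policy class, however long the clipped objective is optimized. We ask which critics keep this property.

Vaswani et al.\ \cite{vaswani} adapt the critic's loss to the actor, and give bandit examples in which this is better than the squared loss. Their actor objective is linear in the critic, and their improvement guarantee requires a small critic error. The loss in our Theorem \ref{thm:matching} is an instance of the matching loss of \cite{auer,helmbold}, with a transfer function that varies from pair to pair.

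\section{Compatible features for clipped policy optimization}
We start with the direct analogue of Theorem \ref{thm:source}. Fix $P,\rho_0,\gamma,\theta,\tth$ and $\epsilon$. Consider linear critics fitted to $A$ by least squares with positive weights. The features and weights may depend on everything just fixed, but not on the reward. Let $B$ be the set of clipped pairs at which $\phi\neq0$, and let
\[
\chi_{s,a}(s',a')=\mathbf 1[s'=s]\big(\mathbf 1[a'=a]-\pi_\theta(a|s)\big).
\]

\begin{theorem}[Number of features for an unbiased gradient]\label{thm:count}
Let $W$ be the span of the $d$ coordinates of $\phi$ and the functions $\chi_{s,a}$, $(s,a)\in B$. The least number of features for which the fitted critic $f$ satisfies $G(\tth;f)=G(\tth;A)$ for every reward function is exactly $\dim W$. This is at least the number of states that occur in $B$.
\end{theorem}
\begin{proof}
Write $G(f)=G(\tth;f)$. Let $H$ be the space of functions with mean zero under $\pi_\theta(\cdot|s)$ at every $s$. Then $W\subseteq H$, and every $A\in H$ is the advantage function of the reward $R=A$. For $z\in H$ we have $\E[z\chi_{s,a}]=\rho_\theta(s)\pi_\theta(a|s)z(s,a)$. Hence $z\in H$ is orthogonal to $W$ if and only if $z$ vanishes on $B$ and $\E[\phi z]=0$.

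If $f$ is the orthogonal projection of $A$ onto $W$, then $z=A-f$ has these two properties, so $G(A)-G(f)=\E[\phi z]=0$. Thus $\dim W$ features suffice.

Conversely, a fit with $m$ features is a linear map $T$ of rank at most $m$. Suppose that $G(TA)=G(A)$ on $H$, and let $z\in H$ satisfy $Tz=0$. Then $G(A+tz)=G(A)$ for all $A\in H$ and $t\in\mathbb R$. Take $(s,a)\in B$. Choose $A\in H$ that vanishes at $(s,a)$ and nowhere else, except that when there are two actions it must also vanish at the other action of $s$. For small $t>0$,
\[
0=G(A+tz)+G(A-tz)-2G(A)=-t\rho_\theta(s)\sum_b|z(s,b)|\operatorname{sign}(r(s,b)-1)\frac{\partial\pi_\tth(b|s)}{\partial\tth},
\]
where $b$ ranges over the clipped actions with $A(s,b)=0$. The vector multiplying $|z(s,a)|$ is nonzero. If a second term is present, there are two actions, so both the sign and the derivative are reversed and the vector is the same. Hence $z(s,a)=0$.

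So $z$ vanishes on $B$, which gives $\E[\phi z]=G(z)=G(0)=0$. Thus $z$ is orthogonal to $W$. It follows that $T$ is injective on $W$ and $m\ge\dim W$. Finally, the functions $\chi_{s,a}$ for different states are nonzero and have disjoint supports.
\end{proof}

Theorem \ref{thm:count} leaves open that the bias is harmless, or that a nonlinear critic avoids it. To exclude both possibilities we use two definitions.

A set $\mathcal F$ of critics has \emph{size} $m$ if it lies in a union of at most $2^m$ linear spaces of dimension at most $m$. Examples are a linear critic with $m$ features, and a neural network with $m$ real output weights whose other layers are stored in $m$ bits.

A critic $f$ is \emph{accurate at $\tth$} if, for $\omega=1$ or for $\omega=r$,
\begin{equation}\label{eq:accurate}
\E[\omega(A-f)^2]\le\min_w\E[\omega(A-w^\top\phi)^2].
\end{equation}
A least squares fit over any class that contains the functions $w^\top\phi$ is accurate. In particular, this covers every linear critic, fitted with $\omega=1$, that gives an unbiased gradient of $L$ for all rewards. Indeed, taking $A=\phi_j$ gives $\E[(\phi_j-T\phi_j)^2]=\E[\phi_j(\phi_j-T\phi_j)]=0$, so each $\phi_j$ lies in the span of its features.

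Our examples come from the following family, in which each state carries a sign that the policy does not observe.

\begin{lemma}\label{lem:mdp}
Let $\mathcal S=\{1,\dots,n\}\times X$, let $\xi\in\{\pm1\}^n$ have sum zero, let $u,v:X\times\mathcal A\to[-1,1]$ and let $\zeta>0$. Take $\rho_0$ uniform and
\[
P(i',x'\,|\,i,x,a)=\frac{1+u(x,a)\xi_{i'}}{N},\qquad R(i,x,a)=v(x,a)-\zeta\xi_iu(x,a).
\]
Suppose that $\pi_\theta$ ignores $i$. Let $\bar u(x),\bar v(x)$ be the means of $u,v$ under $\pi_\theta(\cdot|x)$, and let $p,q$ be their respective averages over $x$. Then
\[
\rho_\theta(i,x)=\frac{1+\gamma p\xi_i}{N},\qquad
J(\theta)=\frac{q-\gamma\zeta p^2}{1-\gamma},\qquad
A=v-\bar v-\zeta(\xi_i+\gamma p)(u-\bar u).
\]
\end{lemma}
\begin{proof}
At every time, $x_t$ is uniform and independent of $i_t$ and of the past. The mean reward at time $t$ is therefore $q-\zeta p\mu_t$, where $\mu_t$ is the mean of $\xi_{i_t}$. The state $s_0$ is uniform, and for $t\ge1$ the state $s_t$ has law $(1+p\xi_i)/N$, so $\mu_0=0$ and $\mu_t=p$. This gives $\rho_\theta$ and $J$. Given $(s_0,a_0)$, the mean of $\xi_{i_1}$ is $u(x_0,a_0)$, and the laws of $s_t$ for $t\ge2$ are unchanged. Hence $Q^{\pi_\theta}=v-\zeta\xi_iu-\gamma\zeta pu+\text{const}$, which gives $A$.
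\end{proof}

Call an MDP \emph{regular} if $|R|\le1$, $\gamma=\frac12$, $\rho_0$ is uniform, and all transition probabilities lie in $[\frac1{2N},\frac3{2N}]$. In a regular MDP all occupancies lie in $[\frac3{4N},\frac5{4N}]$, so $C\le2$, and $|A|\le4$. By Theorem \ref{thm:hinge}, an update with exact advantages then loses at most $16\epsilon$.

\begin{theorem}[Lower bound for Monotonic Policy Improvement]\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $\epsilon\le\frac1{64}$, let $N$ be a multiple of $4$ and let $2\le m\le cN$. There is a policy class on $N$ states and two actions, with $\Theta=[-\frac12,\frac12]^2$, such that for every set $\mathcal F$ of size $m$ some regular MDP satisfies the following at $\theta=(-\frac14,\frac14)$.
\begin{enumerate}
\item[(i)] For every $\tth\in\Theta$ and every $f\in\mathcal F$ that is accurate at $\tth$, both coordinates of $G(\tth;f)$ are at least $\epsilon/12$.
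\item[(ii)] The corner $\theta^+=(\frac12,\frac12)$ satisfies
\begin{equation}
J(\theta)-J(\theta^+)\ge c\min\Big\{1,\frac{\epsilon N}{m}\Big\}.
\end{equation}
\end{enumerate}
Consequently, projected gradient ascent with accurate critics from $\mathcal F$, even if they are refitted at every step, is at $\theta^+$ once its step sizes sum to $9/\epsilon$. If one critic $f\in\mathcal F$ satisfying \eqref{eq:accurate} with $\omega=1$ is used throughout, then $\theta^+$ is the unique maximizer of $L^\epsilon(\cdot\,;f)$.
\end{theorem}
\begin{proof}
\emph{The instance.} Let $X=\{1,2\}$, $n=N/2$, $\mathcal A=\{\pm1\}$ and
\[
\pi_\tth(a|i,x)=\frac{1+a\,t_x(\tth)}2,\qquad t_1(\tth)=\tth_1,\qquad t_2(\tth)=\frac\epsilon4(\tth_1+\tth_2).
\]
In Lemma \ref{lem:mdp} take $\gamma=\frac12$, $(u,v)=(a/2,0)$ at $x=1$, $(u,v)=(0,a)$ at $x=2$, and
\[
\zeta=\min\{1,\,10^{-6}\epsilon N/m\}.
\]
For every choice of $\xi$ the MDP is regular and $J(\tth)=t_2(\tth)-\zeta\tth_1^2/16$. Thus $J(\theta)-J(\theta^+)=3\zeta/256-\epsilon/4$. With $c=10^{-9}$ we have $\zeta\ge64\epsilon$, so this is at least $\zeta/128$, which proves (ii). We have not optimized the constants.

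At $\theta$ we have $t_2=0$, $\gamma p=-\frac1{32}$ and $\rho_\theta(i,x)=(1-\xi_i/32)/N$. The advantage is
\[
A(i,1,a)=-\tfrac\zeta2\big(\xi_i-\tfrac1{32}\big)\big(a+\tfrac14\big),\qquad A(i,2,a)=a.
\]
For every $\tth$, the function $w^\top\phi$ equals $\frac{16}{15}w_1(a+\frac14)$ at $x=1$ and $\frac\epsilon4(w_1+w_2)a$ at $x=2$. So the function
\[
g(i,1,a)=\tfrac\zeta{32}\big(a+\tfrac14\big),\qquad g(i,2,a)=a
\]
has the form $w^\top\phi$. Its residual $A-g$ vanishes at $x=2$. Since $(1-\xi_i/32)(\xi_i+\frac1{32})=(1-2^{-10})\xi_i$, at $x=1$ the residual satisfies
\begin{equation}\label{eq:residual}
\rho_\theta(i,1)\,(A-g)(i,1,a)=-\frac{(1-2^{-10})\zeta}{2N}\big(a+\tfrac14\big)\xi_i .
\end{equation}

\emph{Choosing the signs.} We claim that there is a $\xi$ with sum zero such that, for all $h\in\mathcal F-g$ and both actions $a$,
\begin{equation}\label{eq:net}
\Big|\sum_i\xi_i\,h(i,1,a)\Big|\le10\sqrt m\,\Big(\sum_ih(i,1,a)^2\Big)^{1/2}.
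\end{equation}
This is a standard net argument \cite{vershynin}. Draw $\xi_1,\xi_3,\dots$ independently and uniformly, and put $\xi_{2j}=-\xi_{2j-1}$. For a unit vector $y\in\mathbb R^n$ we have $\sum_j(y_{2j-1}-y_{2j})^2\le2$, so Hoeffding's inequality gives $\Pr(\xi^\top y>5\sqrt m)\le e^{-25m/4}$.

Since $g$ is constant in $i$, the vectors $h(\cdot,1,a)$ lie in at most $2^{m+1}$ fixed subspaces of dimension at most $m+1$. The unit sphere of each has a $\frac12$-net with at most $5^{m+1}$ points. The maximum of $\xi^\top y$ over the sphere is at most twice its maximum over the net. Hence \eqref{eq:net} fails with probability at most $10^{m+1}e^{-25m/4}\le\frac15$. Fix a $\xi$ for which it holds.

\emph{Accurate critics are close to $g$.} Let $f\in\mathcal F$ be accurate at $\tth$. Put $h=f-g$ and $\|h\|^2=\frac12\sum_{s,a}\rho_\theta(s)h(s,a)^2$. The weights in \eqref{eq:accurate} are $\rho_\theta(s)\nu(a|x)$, where $\nu$ is $\pi_\theta$ or $\pi_\tth$, and $\nu\ge\frac14$. Comparing the errors of $f$ and $g$ and expanding the square gives
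\[
\tfrac12\|h\|^2\le\sum_{s,a}\rho_\theta\,\nu\,h^2\le2\sum_{s,a}\rho_\theta\,\nu\,(A-g)h\le\frac{5\zeta}{4N}\max_a\Big|\sum_i\xi_ih(i,1,a)\Big|,
\]
where the last step uses \eqref{eq:residual}. Also $\sum_ih(i,1,a)^2\le\frac{64}{31}N\|h\|^2\le\frac94N\|h\|^2$. With \eqref{eq:net} we obtain $\|h\|\le40\zeta\sqrt{m/N}$, and by the choice of $\zeta$,
\begin{equation}\label{eq:close}
\|h\|^2\le\zeta\epsilon/625 .
\end{equation}

\emph{The gradient.} We have
\[
G(\tth;f)=\frac12\sum_{i,x,a}\rho_\theta(i,x)\,a\,\sigma(f(i,x,a))\,\frac{\partial t_x}{\partial\tth}.
\]
At $x=2$ no pair is clipped, because $|r-1|\le\epsilon/4$. There $a\sigma(f)=1+ah$, and these states have total occupancy $\frac12$. By the Cauchy--Schwarz inequality and \eqref{eq:close}, they contribute at least $\frac\epsilon4(\frac12-\|h\|)\ge\epsilon/9$ to each coordinate.

The states with $x=1$ contribute to the first coordinate only. There $ag\ge3\zeta/128$, so
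\[
af\ge ag-|h|\ge-\frac{h^2}{4ag}\ge-\frac{11h^2}{\zeta}.
\]
Since $\sigma(f)$ is either $f$ or $0$, the same lower bound holds for $a\sigma(f)$. The contribution is therefore at least $-11\|h\|^2/\zeta\ge-\epsilon/50$. As $\frac19-\frac1{50}\ge\frac1{12}$, this proves (i).

Each coordinate of $\theta$ is within $\frac34$ of $\frac12$, which gives the claim on gradient ascent. For fixed $f$, the function $L^\epsilon(\cdot\,;f)$ is concave because $r$ is affine in $\tth$, and $G(\theta^+;f)$ is a supergradient with positive coordinates. So $\theta^+$ is its unique maximizer.
\end{proof}

The proof shows where the rate comes from. Clipping removes the reward for moving further, but only the pairs with $(r-1)f<0$ push back. Here those pairs come from the residual $A-g$, which the compatible critic discards. A critic of size $m$ recovers only a fraction of order $m/N$ of their force, while the unclipped states keep pushing forward with a force of order $\epsilon$.

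Randomizing the features does not avoid the bound. For each $\mathcal F$ the signs work with probability at least $\frac45$, so for a random $\mathcal F$ some fixed MDP works with probability at least $\frac45$. Random features do attain the bound.

\begin{theorem}[Matching upper bound]\label{thm:upper}
Scale the rewards so that $|A|\le1$, and suppose that $\rho_\theta(s)\le K/N$ for all $s$. Suppose that every policy in the class is within $\epsilon$ of one of $M$ fixed policies, in the distance $\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$. Select each state independently with probability $\eta$. Let $f$ be the least squares fit, with $\omega=1$, on the features $\partial\log\pi_\theta/\partial\theta$ and the indicators of all pairs at selected states. With probability at least $1-\delta$, every $\tth$ with $L^\epsilon(\tth;f)\ge0$ satisfies
\begin{equation}
J(\theta)-J(\tth)\le\frac{C}{(1-\gamma)\eta}\Big(5\epsilon+\frac{4K\log(M/\delta)}N\Big).
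\end{equation}
\end{theorem}
\begin{proof}
For a policy $\pi$ let
\[
z_\pi(s)=\rho_\theta(s)\sum_a\big((\pi(a|s)-\pi_\theta(a|s))A(s,a)\big)_-\in[0,b],\qquad b=2K/N.
\]
Let $Z(\pi)$ be the sum of $z_\pi$ over all states and $Z'(\pi)$ its sum over the selected states. Both are $1$-Lipschitz in $\pi$, and $Z(\pi_\tth)=D(\tth;A)$.

The critic is an orthogonal projection of $A$, so $f=A$ at the selected states and $\E|f|\le(\E A^2)^{1/2}\le1$. If $L^\epsilon(\tth;f)\ge0$, then \eqref{eq:hinge} gives $Z'(\pi_\tth)\le D(\tth;f)\le\epsilon$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, the mean of $e^{-Z'(\pi)/b}$ over the selection is at most $e^{-\eta Z(\pi)/(2b)}$. By Markov's inequality and a union bound, with probability at least $1-\delta$ all $M$ fixed policies satisfy $\eta Z/2\le Z'+b\log(M/\delta)$. Using the one nearest to $\pi_\tth$,
\[
\tfrac\eta2Z(\pi_\tth)\le\tfrac\eta2\epsilon+2\epsilon+b\log(M/\delta).
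\]
The first inequality in \eqref{eq:hinge} completes the proof.
\end{proof}

For the policy class of Theorem \ref{thm:lower} we have $\phi=\partial\log\pi_\theta/\partial\theta$ for all $\tth$, so this critic is accurate, and $M=O(\epsilon^{-2})$. Take $m\ge4$, $\eta=m/(40N)$ and $\delta=\frac1{10}$. By Markov's inequality the critic has at most $m$ features with probability at least $\frac9{10}$. Once $N\ge\epsilon^{-1}\log(1/\epsilon)$, the bound is $O(\epsilon N/m)$ in every regular MDP. The drop is also at most $4$, since $|J|\le2$. The rate $\min\{1,\epsilon N/m\}$ is therefore optimal in this range.

Theorem \ref{thm:lower} implies that a small critic can be safe only by sometimes having a \emph{larger} squared error than the compatible critic. The next result constructs such a critic from the same $d$ features. It also allows noisy targets, such as sampled returns minus the baseline. In that case $\E$ includes the noise.

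\begin{theorem}[A compatible loss for the clipped objective]\label{thm:matching}
Let $\omega=1$ or $\omega=r$, let $f_w=w^\top\phi/\omega$, and let $Y$ be a bounded target with $\E[Y|s,a]=A(s,a)$. The loss
\begin{equation}\label{eq:matching}
\mathcal E(w)=\E\big[\omega\big(\sigma(f_w)^2-2\sigma(Y)f_w+\sigma(Y)^2\big)\big]
\end{equation}
is convex and attains its minimum. Every minimizer $w^*$ satisfies
\begin{equation}
G(\tth;f_{w^*})=G(\tth;Y).
\end{equation}
Moreover, every $\tth$ with $L^\epsilon(\tth;Y)\ge0$ satisfies $J(\theta)-J(\tth)\le C\epsilon\,\E|A|/(1-\gamma)$.
\end{theorem}
\begin{proof}
The function $\sigma(y)^2$ is convex with derivative $2\sigma(y)$. Hence $\mathcal E$ is convex and
\[
\frac{\partial\mathcal E}{\partial w}=2\,\E\big[\phi\,(\sigma(f_w)-\sigma(Y))\big]=2\big(G(\tth;f_w)-G(\tth;Y)\big).
\]
In each of the three cases defining $\sigma$ we have $\sigma(Y)y\le\sigma(Y)\sigma(y)$. Therefore
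\begin{equation}\label{eq:coercive}
\mathcal E(w)\ge\E\big[\omega(\sigma(f_w)-\sigma(Y))^2\big]\ge0.
\end{equation}
The sign patterns of $f_w$ cover $\mathbb R^d$ by finitely many closed polyhedral cones, and $\mathcal E$ is quadratic on each. A quadratic function that is bounded below on a nonempty polyhedron attains its infimum there \cite{frankwolfe}. So $\mathcal E$ has a minimizer, and its gradient vanishes at every minimizer.

By the first expression in \eqref{eq:clip}, the integrand of $L^\epsilon$ is concave in $f$. Jensen's inequality gives $L^\epsilon(\tth;A)\ge L^\epsilon(\tth;Y)$, and Theorem \ref{thm:hinge} applies.
\end{proof}

On unclipped pairs, \eqref{eq:matching} is the squared loss of Theorem \ref{thm:source}. With $Y=A$, a gradient method that refits this critic at each step has exactly the iterates it would have with the true advantages. In the instance of Theorem \ref{thm:lower} the clipped objective is concave, so projected ascent with step sizes $1/k$ converges to a maximizer and loses $O(\epsilon)$, using two features.

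\section{Example}\label{sec:example}
We now compare the critics on a problem that can be solved in closed form. It uses a Gaussian policy, and neither the MDP nor the policy class depends on $\epsilon$. Let $\mathcal S=\{\pm1\}$, $\mathcal A=\mathbb R$, $\gamma\in(0,1)$, let $\rho_0$ be uniform, and let
\[
\pi_\theta(\cdot|s)=\mathcal N(\theta,1),\qquad P(s'|s,a)=\frac{1+s'\sin a}2,\qquad R(s,a)=-s\sin a.
\]
Theorems \ref{thm:source} and \ref{thm:hinge} and Lemma \ref{lem:mdp} hold with integrals over actions. With $p(\theta)=e^{-1/2}\sin\theta$, the lemma gives
\[
J(\theta)=-\frac{\gamma\sin^2\theta}{e(1-\gamma)},\qquad
\rho_\theta(s)=\frac{1+\gamma p(\theta)s}2,\qquad
A=-(s+\gamma p(\theta))(\sin a-p(\theta)).
\]
The best policies in the class have $\sin\theta=0$, and the worst have $\cos\theta=0$. Theorem \ref{thm:matching} also holds here: unclipped pairs have positive probability, so \eqref{eq:coercive} shows that $\mathcal E(w)\to\infty$ as $|w|\to\infty$.

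One iteration sets $\theta=\theta_k$, follows $d\tth/dt=G(\tth;f)$ from $\tth=\theta$ with the critic fitted exactly to $A$ at each $\tth$, and takes the limit as $\theta_{k+1}$.

\begin{theorem}\label{thm:example}
(i) With either critic of Theorem \ref{thm:source}, for every $\epsilon\in(0,1)$ and every $\theta_0$ that does not maximize $J$, all of $\theta_1,\theta_2,\dots$ minimize $J$.

(ii) With exact advantages, or with the critic of Theorem \ref{thm:matching}, for every sufficiently small $\epsilon$ and every $\theta_0$ that does not minimize $J$, all but finitely many iterates satisfy $J(\theta_k)\ge\max J-O(\epsilon^2/(1-\gamma))$.
\end{theorem}
\begin{proof}
Put $\Delta=\tth-\theta$ and $z=a-\tth$, so that $r=\exp(\Delta(z+\Delta/2))$ and $\phi=rz$. At most two actions have $|r-1|=\epsilon$, so all the gradients below are continuous in $(\theta,\tth)$ by dominated convergence. The unclipped surrogate is $L(\tth;A)=-2\gamma p(\theta)(p(\tth)-p(\theta))$, with derivative
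\[
L'(\tth)=-\frac{2\gamma}e\sin\theta\cos\tth .
\]

(i) For the fitted critic $f=w^*\phi/\omega$, Theorem \ref{thm:source} gives $L'=w^*\E[\phi^2/\omega]$. Hence
\[
G(\tth;f)=\lambda L'(\tth),\qquad \lambda=\frac{\E\big[\mathbf 1[\sigma(f)=f]\,\phi^2/\omega\big]}{\E[\phi^2/\omega]}\le1 .
\]
If $|\Delta|\le4$, the actions with $|z+\Delta/2|\le\epsilon/8$ have $|\log r|\le\epsilon/2$ and are unclipped. Their share of $\E[\phi^2/\omega]$ is a positive continuous function of $\Delta$, so $\lambda$ is bounded below by a positive constant on $|\Delta|\le4$. In this region the flow is a time change of the gradient flow of the unclipped surrogate.

If $\sin\theta\ne0$ and $\cos\theta\ne0$, that flow converges to an adjacent zero of $\cos\tth$, which is at distance less than $4$. If $\cos\theta=0$, it stays at $\theta$. In both cases the limit minimizes $J$.

(ii) By Theorem \ref{thm:matching} it suffices to treat exact advantages. The flow does not decrease $L^\epsilon(\cdot\,;A)$, and $|A|\le4$, so $D(\tth;A)\le4\epsilon$ along it by \eqref{eq:hinge}. For each action, $A$ has opposite signs in the two states, and $\rho_\theta(s)|s+\gamma p(\theta)|\ge(1-e^{-1/2})^2/2\ge\frac1{13}$. Therefore
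\[
D(\tth;A)\ge\tfrac1{13}\,\E\big[|r-1|\,|\sin a-p(\theta)|\big].
\]
Divided by $|\Delta|$, the right side extends to a positive continuous function of $(\theta,\Delta)$ on $|\Delta|\le1$, periodic in $\theta$. Hence $D(\tth;A)\ge c_1|\Delta|$ there, for a universal $c_1>0$. If $\beta=4\epsilon/c_1<\frac12$, continuity keeps the flow in $|\Delta|\le\beta$. Being a bounded scalar flow, it is monotone and has a limit.

Its initial velocity is $L'(\theta)$, which points towards the nearest maximizer of $J$. Let $d_k$ be the distance from $\theta_k$ to that maximizer. Then
\[
d_{k+1}\le\max\{d_k-|\theta_{k+1}-\theta_k|,\ \beta\}.
\]
While $d_k\in[\beta,d_0]$, the initial velocity is bounded away from zero. By uniform continuity of $G$, so is $|\theta_{k+1}-\theta_k|$. Thus $d_k\le\beta$ from some point on, and then $J(\theta_k)\ge-\beta^2/(1-\gamma)$.
\end{proof}

In part (i), clipping changes only the speed of the update and has no effect on where it ends. The features and targets are the same in the two parts, so the difference is due to the loss alone.

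\section{Conclusions}
Compatibility for the surrogate objective does not carry over to the clipped objective when the critic is trained by least squares. An unbiased gradient needs a feature for each state at which clipping affects it. Critics of size $m$ that are at least as accurate as the compatible one have an optimal worst-case drop in return of order $\min\{1,\epsilon N/m\}$. A matching loss restores the exact gradient and the $O(\epsilon)$ guarantee with $d$ features.

Like those of \cite{tomczak}, our results concern state-action critics and population objectives. The failures occur when clipping is the only safeguard and the objective is optimized for long enough. They do not rule out guarantees for implementations that also limit the number of epochs or the KL divergence.

\end{document}
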